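# A Sharp Threshold in the Number of Machines for Private Feature-Distributed Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many machines can take part in a private quantile regression before its accuracy collapses. Each of $m$ machines holds a fixed number $q\ge2$ of features of the same $n$ individuals, and the response is public. Interaction is unrestricted, but the whole transcript must be $(\epsilon,\delta)$-differentially private, with $\delta\le n^{-2}$. We assume a bounded, sub-Gaussian and well-conditioned design, a bounded coefficient vector, and a Lipschitz conditional density that is bounded below at the quantile.

For fixed $\epsilon$ there is an explicit critical number $m_*=\log n/\kappa(\epsilon)$. For $2\le m\le m_*$, the minimax error is $n^{-(1-m/m_*)/2}$ up to logarithmic factors. From $m_*+O(\log\log n)$ machines up to $n^{1-\eta}$ machines, for any fixed $\eta>0$, it has exact order $1/\log n$. The logarithmic lower bound persists for nearly Gaussian errors once $m\ge C\log n$. In particular, no private protocol has the nearly root-$n$ error, free of $m$, stated by Xiao, Liu, Pan and Long (2025).

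## 1. Introduction

The variables needed for a regression are often collected by different organizations, which cannot pool their records. They can still fit a joint model by exchanging messages, and differential privacy limits what those messages reveal about an individual. Each new participant brings more explanatory variables, together with one more privacy constraint.

Xiao et al. (2025) study this situation for the quantile regression (QR) model of Koenker and Bassett (1978),
$$
y_i=\sum_{j=1}^m x_{ij}^\top\beta_{0,j}+\varepsilon_i,\qquad \mathbb P(\varepsilon_i\le0\mid x_i)=\tau,\qquad i=1,\dots,n. \tag{1}
$$
Machine $j$ holds the vectors $x_{ij}\in\mathbb R^q$, and all machines know the responses. Their Theorems 3 and 4 state that a noisy version of their `DSG-cqr` algorithm is $(\epsilon,\delta)$-private in each of $O(\log n)$ iterations, and estimates each block with error of order
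$$
\sqrt{\frac{q+\log n}{n}}+\sqrt{\frac{q\log(1/\delta)\log n}{n\epsilon^2}}. \tag{2}
$$
The number of machines does not appear in (2). This paper asks how the best possible error depends on that number.

The closest lower bounds concern two parties or restricted protocols. Chakraborty et al. (2025) find minimax rates for a correlation split between two private servers. Auddy et al. (2026) treat two-server linear regression, for non-interactive and two-message protocols. McGregor et al. (2010) and Hadar et al. (2019) allow arbitrary interaction between two parties, under privacy and communication constraints respectively. Kairouz et al. (2014) allow many parties, each holding one bit.

For many parties holding samples, Amorino and Gloter (2025) show that information contracts by a product of privacy factors. Their mechanisms privatize the records one at a time, and their factor $(e^\epsilon-1)^2$ per party gives no contraction when $\epsilon\ge\log2$. Dagan and Feldman (2020) prove exponential lower bounds for locally private convex learning, but those bounds disappear when interaction is allowed.

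We obtain three results, under the conditions of Section 2.1.

First, we prove a lower bound for every interactive protocol, including those in which a machine processes its records jointly and revisits them. The information about a coefficient can shrink by a factor $\lambda^2$ per machine, where
$$
\lambda=\lambda(\epsilon)=\cos\gamma,\qquad \tan\gamma-\gamma=\frac{\pi}{e^\epsilon-1},\qquad \gamma\in(0,\pi/2). \tag{3}
$$

Second, we construct an algorithm showing that this factor is exact, and that the error stops growing at order $1/\log n$ for fixed $\epsilon$ and $m\le n^{1-\eta}$. The two bounds locate the transition to within $O(\log\log n)$ machines.

Third, for fixed $\epsilon$ and $m\ge C\log n$, we show that uniformly valid confidence intervals have length at least of order $1/\log n$, even when the errors happen to be Gaussian.

Section 2 states these results and Section 3 evaluates the threshold numerically. Section 4 concludes. All proofs are in the appendices.

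## 2. Methodology and Main Results

### 2.1 Notations and Preliminary

We write $\mathrm i$ for the imaginary unit, $v^*$ for the conjugate transpose, and $\succeq$ for the positive semidefinite order. Throughout, $n\ge16$ and $m\ge2$. We fix $\tau\in(0,1)$, $q\ge2$, and a constant $A$ that is sufficiently large in terms of $\tau$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $(\tau,q,A)$.

The observations are i.i.d. from (1). Let $\mathcal P$ be the class of distributions satisfying the following conditions.

**C1)** $\|x\|_\infty\le1$, $\mathbb E xx^\top\succeq I/A$, and $\mathbb E\exp\{(v^\top x)^2/A^2\}\le2$ for all unit vectors $v$. Moreover, $\|\beta_0\|_2\le A$.

**C2)** The conditional density $f(\cdot\mid x)$ of $\varepsilon$ is $A$-Lipschitz, and $f(0\mid x)\ge1/A$.

These are the conditions of Xiao et al. (2025) for a bounded design and bounded coefficients. We read their lower bounds on the density and Hessian locally, since no density is bounded below on the whole line.

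A *protocol* is a finite sequence of messages sent according to a fixed schedule. Each message is a measurable function of the sender's features, its private random seed, the responses and the earlier messages. Messages may be empty, and their number and size are unrestricted. The transcript $\Pi$ consists of all messages. This covers every connected network, because messages can be relayed.

**Definition 1.** A protocol is *$(\epsilon,\delta)$-private* if
$$
\mathbb P(\Pi\in\mathcal A\mid X,y)\le e^\epsilon\,\mathbb P(\Pi\in\mathcal A\mid X',y)+\delta
$$
for all events $\mathcal A$, all $y$, and all designs $X,X'$ with entries in $[-1,1]$ that differ in a single vector $x_{ij}$.

If every machine's outgoing messages are $(\epsilon,\delta)$-private in each of $T$ iterations, composition gives Definition 1 with parameters $(T\epsilon,T\delta)$. The definition does not cover protocols that rely on secret channels or computational assumptions.

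The minimax error is
$$
\mathcal R=\inf_{\text{protocol},\ \hat\beta}\ \sup_{P\in\mathcal P}\ \mathbb E\|\hat\beta(\Pi,y)-\beta_0\|_2,
$$
where the infimum is over $(\epsilon,\delta)$-private protocols and all estimators. With $\lambda$ as in (3), put
$$
\kappa=\kappa(\epsilon)=-2\log\lambda,\qquad m_*=\frac{\log n}{\kappa}.
$$
Expanding (3) gives $\lambda\sim\epsilon/\pi$ as $\epsilon\to0$, and $\kappa\sim(3\pi)^{2/3}e^{-2\epsilon/3}$ as $\epsilon\to\infty$. Since $\kappa$ is positive and smooth,
$$
\kappa\asymp\log(e/\epsilon)\quad(\epsilon\le1),\qquad \kappa\asymp e^{-2\epsilon/3}\quad(\epsilon\ge1/2). \tag{4}
$$

### 2.2 A Lower Bound for Interactive Protocols

Let $\psi(P)$ be the first coordinate of $\beta_0$, which belongs to machine 1.

**Theorem 1.** *Let $\epsilon>0$, $\delta\ge0$ and $2\le r\le m$. For every $(\epsilon,\delta)$-private protocol and every estimator $\hat\psi(\Pi,y)$, there is $P\in\mathcal P$ under which*
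$$
|\hat\psi-\psi(P)|\ \ge\ \frac cr\,\min\left\{1,\ \frac{1}{r\sqrt{n\,(\lambda^{2(r-1)}+r\delta)}}\right\}
$$
*with probability at least $1/4$. If $r\le m-1$, this remains true when $\hat\psi$ also uses the raw data of machine 1.*

The proof uses independent features, and every coefficient other than $\psi$ is known. It moves the conditional quantile by adding a ripple of frequency $\pi\sqrt r$ to the conditional distribution function, as in lower bounds for deconvolution (Fan, 1991). Condition C2) permits a displacement of order $1/r$. The phase of the ripple is a sum of $r$ uniform phases held by different machines. The next result bounds what a protocol can learn about such sums.

**Proposition 1.** *Let $\mathcal I$ be a set of rows. Suppose that $r\ge2$ of the machines hold independent uniform points $\phi_{ij}$ of the complex unit circle, for $i\in\mathcal I$ and $1\le j\le r$, and that all other data are fixed. If the protocol is $(\epsilon,\delta)$-private in each $\phi_{ij}$, then for all $w\in\mathbb C^{\mathcal I}$,*
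$$
\mathbb E\,\Big|\,\mathbb E\Big[\sum_{i\in\mathcal I}w_i\prod_{j=1}^r\phi_{ij}\,\Big|\,\Pi\Big]\Big|^2\le e\,r(r+1)\,\|w\|_2^2\,\big(\lambda^{2(r-1)}+2\pi r\delta\big).
$$

The prefactor is polynomial in $r$, which is why the threshold can be located exactly. Posterior means and covariances were tracked along two-party protocols by Girish et al. (2023). Our proof combines them into a supermartingale for any number of parties. The passage from Proposition 1 to Theorem 1 adapts the random-restriction argument of Agrawal (2020).

**Remark 1.** No repair of `DSG-cqr` can achieve (2) for all $m$. Run it for $T\asymp\log n$ iterations with per-iteration parameters $(1/T,n^{-3})$. The transcript would be $(1,n^{-2})$-private, and (2) would be $n^{-1/2}$ times a power of $\log n$. For $m\ge C\log n$, Theorem 1 gives an error of at least $c/\log n$.

The step that fails is the privacy claim. Under update (7) of Xiao et al. (2025), the first message of machine $j$ is $X_jb$, where $X_j$ is its $n\times q$ data matrix and $b$ is a nondegenerate Gaussian vector. Let $X_j'$ differ from $X_j$ only in row 1, and let the other rows have rank $q$. Then $X_jb$ lies in the column space of $X_j'$ only if $(x_{1j}-x_{1j}')^\top b=0$, which has probability zero. The two message laws are therefore mutually singular.

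### 2.3 A Private Algorithm and the Minimax Rate

The QR score is a nonlinear function of the sum $u=\sum_jx_j^\top\beta_j$. Each of its Fourier components, however, factors across machines:
$$
e^{\mathrm i\omega u}=\prod_je^{\mathrm i\omega x_j^\top\beta_j}.
$$
We privatize the factors separately, using one of two randomizers.

**Lemma 1.** *Let $\epsilon>0$ and $t\ge0$. For an input $\alpha\in[-t,t]$, there are $(\epsilon,0)$-private randomizers whose output $\xi$ satisfies $\mathbb E\xi=e^{\mathrm i\alpha}$ and, respectively,*

*(a) $|\xi|=1/\lambda(\epsilon)$;*

*(b) $\mathbb E|\xi-e^{\mathrm i\alpha}|^2\le Ct^2e^{-2\epsilon/3}/\min(\epsilon,1)^2$.*

Randomizer (a) is the planar case of PrivUnit (Bhowmick et al., 2018; Asi et al., 2022). Randomizer (b) combines random rounding with randomized response, as in Balle et al. (2019). The exponent $2/3$ is known from the scalar mechanism of Geng and Viswanath (2016).

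We smooth the score by convolution (Fernandes et al., 2021), using the density
$$
K(t)=\frac3{8\pi}\Big(\frac{\sin(t/4)}{t/4}\Big)^4 .
$$
Let $\bar K$ be its distribution function and $\hat K$ its characteristic function, which vanishes outside $[-1,1]$. Let $\sigma_k$ denote the $k$th elementary symmetric polynomial, and let $a=a(A)>0$ be the curvature constant in (9) below.

> **Algorithm 1: Private Fourier gradient descent for QR.**
>
> **Input:** a budget $0<\epsilon_0\le\min(\epsilon,1)/2$, a bandwidth $h\le1/2$, a degree $D$, and a randomizer from Lemma 1.
>
> Set $\beta^{(1)}=0$. For $i=1,\dots,n$:
>
> 1. Machine 1 announces a frequency $\omega$ drawn from the density $1/\{3\omega\log(1/h)\}$ on $[h^2,1/h]$.
> 2. Each machine $j$ sends $\tilde x_{ij}$, obtained by adding independent Laplace noise of scale $2q/\epsilon_0$ to each coordinate of $x_{ij}$.
> 3. Each machine $j$ sends the output $\xi_j$ of the randomizer with budget $\epsilon-\epsilon_0$, input $\omega x_{ij}^\top\beta_j^{(i)}$ and range $t_j=\omega\|\beta_j^{(i)}\|_1$.
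> 4. All machines compute $Z=\sum_{k=0}^D\sigma_k(\xi_1-1,\dots,\xi_m-1)$ and
> $$g_i=\tilde x_i\Big\{\bar K(-y_i/h)-\tau+\frac{3\log(1/h)}{\pi}\hat K(h\omega)\operatorname{Im}\big[e^{-\mathrm i\omega y_i}(Z-1)\big]\Big\}.$$
> 5. They obtain $\beta^{(i+1)}$ by projecting $\beta^{(i)}-\frac{2}{a(i+1)}g_i$ onto the ball of radius $A$.
>
> **Output:** $\hat\beta=\beta^{(n+1)}$.

For $D\ge m$, the variable $Z$ is simply $\prod_j\xi_j$. Truncation at a lower degree is needed only when $\epsilon$ is small. The construction draws on random Fourier features (Rahimi and Recht, 2007) and on corrected losses for QR with measurement error (Wang et al., 2012).

**Theorem 2.** *Algorithm 1 is $(\epsilon,0)$-private. With suitable inputs it gives the following bounds, for every $\epsilon>0$ and $\delta\ge0$.*

*(a) For every $0<\epsilon_0\le\min(\epsilon,1)/2$,*
$$
\mathcal R\lesssim\frac{\log n}{\epsilon_0\,\{\lambda(\epsilon-\epsilon_0)\}^m}\sqrt{\frac mn}.
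$$

*(b) For every $\eta\in(0,1)$, with a constant that also depends on $\eta$,*
$$
\mathcal R\lesssim\frac{\kappa}{\log n}+\sqrt{\frac m{n^{1-\eta}}}.
$$

Combining Theorems 1 and 2 gives our main result.

**Theorem 3.** *Let $\delta\le n^{-2}$, and fix $\eta\in(0,1)$, on which the constants may depend.*

*(i) Fix $\epsilon>0$, and let the constants in this part depend on it. For $2\le m\le m_*$,*
$$
(\log n)^{-2}\ \lesssim\ n^{(1-m/m_*)/2}\,\mathcal R\ \lesssim\ (\log n)^{5/2}.
$$
*For $m_*+1+(2/\kappa)\log\log n\le m\le n^{1-\eta}$,*
$$
\mathcal R\asymp\frac1{\log n}.
$$

*(ii) Uniformly in $\epsilon>0$, if $m\ge3m_*+2$ and $m(1+m_*)^2\le n^{1-\eta}$, then*
$$
\mathcal R\asymp\begin{cases}\min\{1,\ \log(e/\epsilon)/\log n\},&\epsilon\le1,\\ e^{-2\epsilon/3}/\log n,&\epsilon\ge1.\end{cases}
$$

*(iii) Let $m\le n^{1/3}$. There is an absolute constant $C_*$ such that*
$$
\mathcal R\gtrsim\frac1m\quad\text{if }\ \epsilon\le\tfrac32\log\frac m{\log n}-C_*,\qquad\quad \mathcal R\lesssim\sqrt{\frac mn}\,\log n\quad\text{if }\ \epsilon\ge\tfrac32\log m.
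$$

By part (i), $\mathcal R=o(1/\log n)$ when $m\le m_*-(8/\kappa)\log\log n$. The logarithmic rate therefore sets in within a window of $O(\log\log n)$ machines.

Part (iii) describes the transition in terms of the budget. When $m\asymp n^b$ with $0<b<1/3$, the budget needed to recover the non-private rate $\sqrt{m/n}$, up to a logarithm, is $(\tfrac32+o(1))\log m$.

**Remark 2.** Least squares has no such transition. Suppose that C1) holds, $\mathbb E(\varepsilon\mid x)=0$ and $\mathbb E\varepsilon^2\le A$, and fix $\epsilon$. Two independent Laplace releases $\tilde x,\tilde x'$ give the unbiased gradient $\tilde x(\tilde x'^\top\beta-y)$, whose second moment is $O(m)$. Lemma 3 below then gives error $O(\sqrt{m/n})$ for every $m$.

### 2.4 Consequences for Inference

The error distribution used in Theorem 1 has a component spread over an interval of length of order $\sqrt r$. With a constant factor more machines, the logarithmic lower bound holds next to the Gaussian model. Let $\Phi$ be the standard normal distribution function.

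**Theorem 4.** *Fix $\epsilon>0$, and let the constants depend on it. If $\delta\le n^{-2}$ and $m\ge C\log n$, there are $P_0,P_1\in\mathcal P$ with the following properties.*

1. *Under $P_0$, the error is $N(-\Phi^{-1}(\tau),1)$ and independent of $x$.*
2. *$|dP_1/dP_0-1|\le C/\sqrt{\log n}$, and $\psi(P_1)-\psi(P_0)\ge c/\log n$.*
3. *For every $(\epsilon,\delta)$-private protocol, the two laws of $(\Pi,y,X_1)$ are within $C\log n/n$ in total variation.*

Consider an interval computed from $(\Pi,y,X_1)$ with coverage at least $1-\alpha$ over $\mathcal P$. Under $P_0$ it contains both $\psi(P_0)$ and $\psi(P_1)$ with probability at least $1-2\alpha-o(1)$. On that event its length is at least $c/\log n$.

## 3. Numerical Illustration

Table 1 evaluates (3). Below the threshold, each additional machine multiplies the required sample size by $\lambda^{-2}$, apart from the polynomial and logarithmic factors in Theorems 1 and 2. The tabulated thresholds ignore those factors.

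**Table 1.** The cost per machine and the critical number of machines.

| $\epsilon$ | $\lambda$ | $\lambda^{-2}$ | $m_*$ at $n=2\times10^4$ | $m_*$ at $n=10^9$ |
|---|---|---|---|---|
| 0.5 | 0.158 | 40.1 | 2.7 | 5.6 |
| 1 | 0.308 | 10.5 | 4.2 | 8.8 |
| 2 | 0.564 | 3.14 | 8.7 | 18.1 |
| 4 | 0.859 | 1.36 | 33 | 68 |

For comparison, the private simulations of Xiao et al. (2025) use an overall budget of $0.5$, with $n\le2\times10^4$ and $m=15$.

## 4. Conclusion

Under C1), C2) and transcript privacy with fixed $\epsilon$ and $\delta\le n^{-2}$, the exponent of the minimax rate falls linearly in the number of machines and vanishes at $m_*$. Shortly beyond that point the rate is $1/\log n$, and it stays there up to $n^{1-\eta}$ machines. Further interaction cannot improve either conclusion. Faster rates require a smaller statistical model or a different trust assumption, such as secure computation. We have not determined the logarithmic factors below the threshold or the leading constant above it.

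## Appendix A. Proofs of the Lower Bound

### A.1 One private phase

**Lemma 2.** *Let $\alpha$ be uniform on $[-\pi,\pi]$, let $O$ be the output of an $(\epsilon,\delta)$-private channel with input $\alpha$, and put $b=\mathbb E[e^{\mathrm i\alpha}\mid O]$. Then $\mathbb E(|b|-\lambda)_+\le\pi\delta$.*

*Proof.* By post-processing and martingale convergence, it suffices to treat an output with finitely many values. All integrals below use the uniform probability measure on the circle.

Fix an output $o$ of positive probability. Let $\rho_o(\alpha)=\mathbb P(o\mid\alpha)/\mathbb P(o)$, and put $v(\alpha)=\cos(\alpha-\arg b)-\lambda$, with $\arg0=0$. By (3), the positive and negative parts of $v$ satisfy
$$
\int v_+=\frac{\sin\gamma-\gamma\cos\gamma}{\pi}=\frac\lambda{e^\epsilon-1},\qquad \int v_-=\lambda+\int v_+=e^\epsilon\int v_+ .
$$
Moreover, $\int v_-\ge\int(\cos)_-=1/\pi$ and $v_+(\alpha)v_-(\alpha')\le1-\lambda^2$. Hence
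$$
|b|-\lambda=\int\rho_ov=\frac{\iint v_+(\alpha)v_-(\alpha')\{\rho_o(\alpha)-e^\epsilon\rho_o(\alpha')\}}{\int v_-}\le\pi\iint\{\rho_o(\alpha)-e^\epsilon\rho_o(\alpha')\}_+ .
$$
Privacy gives $\sum_o\mathbb P(o)\{\rho_o(\alpha)-e^\epsilon\rho_o(\alpha')\}_+\le\delta$ for all $\alpha,\alpha'$. Averaging over $o$ finishes the proof. ∎

We also use the elementary inequality
$$
\prod_{j=1}^ka_j\le s^k+\sum_{j=1}^k(a_j-s)_+,\qquad s,a_1,\dots,a_k\in[0,1]. \tag{5}
$$

### A.2 Proof of Proposition 1

The machines' inputs, taken together with their seeds, are initially independent. Given the past, each message depends on only one of them. By induction they remain conditionally independent given every prefix of the transcript, and a message changes only its sender's conditional law.

**Step 1: matrix processes.** Let $\phi_j=(\phi_{ij})_{i\in\mathcal I}$. Conditionally on the current prefix, let
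$$
\mu_j=\mathbb E\phi_j,\qquad M_j=\mathbb E\phi_j\phi_j^*,\qquad \Lambda_j=M_j-\mu_j\mu_j^* .
$$
Define
$$
N_j=(r+1)^2(\Lambda_j+rI)^{-1},\qquad G_j=M_j-(r+2)I+N_j .
$$
Expanding $\Lambda_j-I=(\Lambda_j+rI)-(r+1)I$ gives
$$
G_j=\mu_j\mu_j^*+(\Lambda_j-I)^2(\Lambda_j+rI)^{-1}\succeq\mu_j\mu_j^* .
$$
Initially $\mu_j=0$ and $\Lambda_j=I$, so $G_j=0$. At all times $0\preceq N_j\preceq\frac{(r+1)^2}{r}I$.

Both $\mu_j$ and $M_j$ are martingales. For a fixed vector $v$,
$$
v^*(\Lambda_j+rI)^{-1}v=\sup_z\big\{2\operatorname{Re}z^*v-z^*(M_j+rI)z+|z^*\mu_j|^2\big\}. \tag{6}
$$
Each expression in braces is a submartingale, and the supremum may be taken over a countable dense set. Thus $N_j$ is a submartingale in the order $\succeq$. Since $G_j-N_j$ is a martingale, $G_j$ is also a submartingale.

**Step 2: a supermartingale.** For Hermitian matrices, set
$$
[H_1,\dots,H_r]=\sum_{i,i'}w_i\bar w_{i'}\prod_{j=1}^rH_j(i,i').
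$$
This form is multilinear. By the Schur product theorem, it is nonnegative when all its arguments are positive semidefinite. Consider
$$
\Psi=[G_1,\dots,G_r]-\sum_{l=1}^r[G_1,\dots,G_{l-1},N_l,G_{l+1},\dots,G_r].
$$
When machine $j$ speaks, only the $j$th argument of each bracket changes. The first bracket and the term $l=j$ combine into one bracket with $j$th argument $G_j-N_j$, which has zero drift. Every other subtracted bracket has $j$th argument $G_j$, so its drift is nonnegative. Messages from machines outside the given $r$ change nothing.

Hence $\Psi$ is a bounded supermartingale. It starts at zero because $r\ge2$.

Write $S=\sum_iw_i\prod_j\phi_{ij}$. At the end of the protocol, conditional independence gives
$$
|\mathbb E[S\mid\Pi]|^2=[\mu_1\mu_1^*,\dots,\mu_r\mu_r^*]\le[G_1,\dots,G_r].
$$
Now use $\mathbb E\Psi\le0$ and replace $N_l$ by its upper bound. An identity matrix in one argument removes all terms with $i\ne i'$, so
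$$
\mathbb E|\mathbb E[S\mid\Pi]|^2\le\frac{(r+1)^2}{r}\sum_l\sum_i|w_i|^2\,\mathbb E\prod_{j\ne l}G_j(i,i). \tag{7}
$$

**Step 3: the diagonal entries.** Put
$$
b_{ij}=\mathbb E[\phi_{ij}\mid\Pi,(\phi_{i'j})_{i'\ne i}],\qquad B_{ij}=\mathbb E[|b_{ij}|^2\mid\Pi]\in[0,1].
$$
The law of total variance gives $z^*\Lambda_jz\ge|z_i|^2(1-B_{ij})$. By (6), the $i$th diagonal entry of $(\Lambda_j+rI)^{-1}$ is therefore at most $1/(r+1-B_{ij})$. Since $M_j(i,i)=1$,
$$
G_j(i,i)\le\frac{(r+1)^2}{r+1-B_{ij}}-(r+1)\le\Big(1+\frac1r\Big)B_{ij}.
$$

Fix the other entries of column $j$ and average over the other columns. The resulting channel from $\phi_{ij}$ to $\Pi$ is $(\epsilon,\delta)$-private. Lemma 2 thus gives $\mathbb E(|b_{ij}|^2-\lambda^2)_+\le2\pi\delta$. By conditional independence and (5),
$$
\mathbb E\prod_{j\ne l}B_{ij}=\mathbb E\prod_{j\ne l}|b_{ij}|^2\le\lambda^{2(r-1)}+2\pi r\delta.
$$
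Substitute into (7), and note that $\frac{(r+1)^2}{r}(1+\frac1r)^{r-1}\le e(r+1)$. ∎

### A.3 Proof of Theorem 1

**Step 1: the design.** All features are independent. The second features of the last $r$ machines, denoted by $z_1,\dots,z_r$, are uniform on $[-1,1]$, and we call them *active*. All other features are uniform on $\{-1,1\}$. This design satisfies C1) by Hoeffding's lemma.

Let $d$ be the first feature of machine 1, and put
$$
u=r^{-1/2}\sum_{j=1}^rz_j,\qquad\omega=\pi\sqrt r .
$$
Then $|u|\le\sqrt r$ and $e^{\mathrm i\omega u}=\prod_je^{\mathrm i\pi z_j}$.

**Step 2: two distributions.** Let $T$ be the trapezoidal density that equals $1/3$ on $[-1,1]$ and vanishes outside $[-2,2]$. With $\tau_0=\min(\tau,1-\tau)$, define
$$
f_0(t)=\tau_0T(t)+\frac{\tau_0}{4\sqrt r}T\Big(\frac t{4\sqrt r}\Big)+(\tau-\tau_0)T(t+3)+(1-\tau-\tau_0)T(t-3).
$$
This is a $\frac13$-Lipschitz density with $\tau$-quantile zero. It equals a constant $a_0\in[\tau_0/3,1]$ on $[-1,1]$, and it is at least $\tau_0/(12\sqrt r)$ on $[-4\sqrt r,4\sqrt r]$.

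Fix a smooth function $\chi$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Set
$$
w(y,d)=-d\,\frac{\partial}{\partial y}\big\{\chi(y/\sqrt r)e^{-\mathrm i\omega y}\big\},\qquad
p_\theta(y\mid x)=f_0(y-u)+\theta\operatorname{Re}\{w(y,d)e^{\mathrm i\omega u}\}.
$$
For an absolute constant $C_0\ge1$, we have $|w|\le C_0\sqrt r$ and $|\partial_yw|\le C_0r$. Let $\bar\theta=\tau_0/(24C_0r)$. For $0\le\theta\le\bar\theta$, the function $p_\theta(\cdot\mid x)$ is a $1$-Lipschitz density, and
$$
p_\theta(y\mid x)\ge\ell(y):=\frac{\tau_0}{24\sqrt r}\mathbf 1\{|y|\le3\sqrt r\}. \tag{8}
$$

Let $0<\Delta\le\bar\theta/2$. The conditional distribution function at $y=u+d\Delta$ equals
$$
\tau+d\{a_0\Delta-\theta\cos(\omega\Delta)\}.
$$
Take $\theta_1=a_0\Delta/\cos(\omega\Delta)$, so that $\theta_1\le2\Delta\le\bar\theta$. The conditional $\tau$-quantile is $u$ when $\theta=0$, and $u+d\Delta$ when $\theta=\theta_1$. In both cases the density at the quantile is at least $\tau_0/4$. Both distributions therefore belong to $\mathcal P$, with $\psi=0$ and $\psi=\Delta$ respectively.

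**Step 3: indistinguishability.** Let $O$ consist of the transcript, the responses and all inactive features. Fix an event $\mathcal A$ and a value $\theta\in[0,\bar\theta]$.

Given the data, attach independent labels $L_i\in\{0,1\}$ to the rows, with
$$
\mathbb P(L_i=1\mid\text{data})=\ell(y_i)/p_\theta(y_i\mid x_i).
$$
This is a probability by (8). The labels play no part in the protocol. Define
$$
S=\sum_{i:L_i=1}\frac{w(y_i,d_i)}{\ell(y_i)}\prod_{j=1}^re^{\mathrm i\pi z_{ij}}.
$$
The conditional mean of $\operatorname{Re}S$ given the data is the score for $\theta$. Hence
$$
\frac{d}{d\theta}\mathbb P_\theta(O\in\mathcal A)=\mathbb E_\theta[\mathbf 1\{O\in\mathcal A\}\operatorname{Re}S].
$$

Condition on the responses, the labels, the inactive features, and the active features of rows with $L_i=0$. On the event $L_i=1$, the law of row $i$ is proportional to $P_x(dx)\,\ell(y)\,dy$, where $P_x$ is the design law. The remaining $z_{ij}$ are therefore independent and uniform. Proposition 1 applies conditionally, with weights bounded by $|w|/\ell\le Cr$. By Cauchy–Schwarz,
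$$
\Big|\frac{d}{d\theta}\mathbb P_\theta(O\in\mathcal A)\Big|\le Cr^2\sqrt{n(\lambda^{2(r-1)}+r\delta)}=:J.
$$

Choose $\Delta=\min\{\bar\theta/2,\ 1/(4J)\}$ and integrate over $[0,\theta_1]$. The two laws of $O$ are then within $1/2$ in total variation. Under one of them, any estimator errs by at least $\Delta/2$ with probability at least $1/4$. This is the claimed bound.

If $r\le m-1$, machine 1 has no active feature, so $O$ already contains its raw data. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Lemma 1

(a) Let $W$ have density on $[-\pi,\pi]$ proportional to $e^\epsilon$ on $[-\gamma,\gamma]$ and to $1$ elsewhere. Then $e^{\mathrm i(\alpha+W)}$ is $(\epsilon,0)$-private. By (3),
$$
\mathbb Ee^{\mathrm iW}=\frac{(e^\epsilon-1)\sin\gamma}{\pi+(e^\epsilon-1)\gamma}=\lambda .
$$
Take $\xi=e^{\mathrm i(\alpha+W)}/\lambda$.

(b) If $t=0$, output $1$. Otherwise divide the arc $\{e^{\mathrm is}:|s|\le\min(t,\pi)\}$ into $k=\lceil4e^{\epsilon/3}\rceil$ equal pieces. Each piece lies in the triangle bounded by its chord and its two end tangents, and that triangle has diameter at most $2t/k$. List the vertices as $v_1,\dots,v_N$, where $N=2k+1$. All lie within $2t$ of $1$.

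Choose a random vertex $v_U$ of a triangle containing $e^{\mathrm i\alpha}$, in such a way that $\mathbb Ev_U=e^{\mathrm i\alpha}$. Report $U'=U$ with probability $\nu=(e^\epsilon-1)/(e^\epsilon-1+N)$, and a uniform index otherwise. The likelihood ratio is at most $1+N\nu/(1-\nu)=e^\epsilon$.

Let $\bar v$ be the average vertex. Then $\xi=\bar v+(v_{U'}-\bar v)/\nu$ is unbiased, and its variance is at most
$$
\frac{4t^2}{k^2}+16t^2\,\frac{1-\nu}{\nu^2}=\frac{4t^2}{k^2}+16t^2\Big\{\frac N{e^\epsilon-1}+\frac{N^2}{(e^\epsilon-1)^2}\Big\}.
$$
The claim follows from $N\lesssim e^{\epsilon/3}$ and $e^\epsilon-1\ge e^\epsilon\min(\epsilon,1)/2$. ∎

### B.2 Gradient descent with biased gradients

Let $\bar g(\beta)=\mathbb E[x\{\mathbf 1(y\le x^\top\beta)-\tau\}]$. There is $a=a(A)>0$ such that
$$
\langle\bar g(\beta),\beta-\beta_0\rangle\ge a\|\beta-\beta_0\|_2^2\qquad\text{whenever }\|\beta\|_2\le A. \tag{9}
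$$
To see this, let $F(\cdot\mid x)$ be the conditional distribution function of $\varepsilon$. Condition C2) gives
$$
t\{F(t\mid x)-\tau\}\ge\frac1{2A}\min\Big\{t^2,\frac{|t|}{2A^2}\Big\}.
$$
By C1), there is $M=M(A)\ge1$ such that $\mathbb E[(v^\top x)^2\mathbf 1\{|v^\top x|\le M\}]\ge1/(2A)$ for all unit $v$. Take $v$ in the direction of $\beta-\beta_0$, and $t=x^\top(\beta-\beta_0)$. On the event $|v^\top x|\le M$ we have $|t|\le2AM$. This proves (9) with $a=1/(16A^5M)$.

The following lemma is the standard analysis of projected stochastic gradient descent.

**Lemma 3.** *Let $\bar g$ be any vector field satisfying (9). Suppose that, conditionally on the past, $\|\mathbb Eg_i-\bar g(\beta^{(i)})\|_2\le b$ and $\mathbb E\|g_i\|_2^2\le V$. Then the updates in step 5 of Algorithm 1 satisfy*
$$
\mathbb E\|\beta^{(n+1)}-\beta_0\|_2^2\le\frac{b^2}{a^2}+\frac{4V}{a^2n}.
$$

*Proof.* Write $e_i=\mathbb E\|\beta^{(i)}-\beta_0\|_2^2$. Projection does not increase the distance to $\beta_0$. Using (9) and $2bs\le as^2+b^2/a$, we get
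$$
e_{i+1}\le\frac{i-1}{i+1}e_i+\frac{2b^2}{a^2(i+1)}+\frac{4V}{a^2(i+1)^2}.
$$
Multiply by $i(i+1)$ and sum over $i\le n$. ∎

### B.3 Proof of Theorem 2

The vector $x_{ij}$ is used only in iteration $i$, in two releases with budgets $\epsilon_0$ and $\epsilon-\epsilon_0$. The transcript is therefore $(\epsilon,0)$-private.

Fix the current iterate $\beta$, which is independent of the current observation, and put $u=x^\top\beta$. Fourier inversion gives
$$
\bar K\Big(\frac{u-y}h\Big)=\bar K\Big(\frac{-y}h\Big)+\frac1\pi\int_0^{1/h}\hat K(h\omega)\operatorname{Im}\big[e^{-\mathrm i\omega y}(e^{\mathrm i\omega u}-1)\big]\frac{d\omega}\omega .
$$
The range $\omega<h^2$ contributes at most $h^2|u|$. Since $K$ is symmetric with finite variance, C2) gives
$$
\big|\mathbb E[\bar K((u-y)/h)\mid x]-\mathbb P(y\le u\mid x)\big|\le Ch^2.
$$
The Laplace noise is centered and independent of $Z$. Also, C1) gives $\|\mathbb E[x\rho(x)]\|_2\le C\|\rho\|_{L^2}$ for every function $\rho$. Lemma 3 thus applies with
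$$
\begin{aligned}
b&\le Ch^2+C\log(1/h)\sup_{\omega\le1/h}\big\|\mathbb E[Z\mid x,\omega]-e^{\mathrm i\omega u}\big\|_{L^2},\\
V&\le\frac{Cm\log^2(1/h)}{\epsilon_0^2}\Big(1+\sup_{\omega\le1/h}\mathbb E[|Z|^2\mid\omega]\Big).
\end{aligned} \tag{10}
$$

**Part (a).** Use randomizer (a), with $D=m$ and $h=n^{-1/4}$. Then $Z$ is conditionally unbiased for $e^{\mathrm i\omega u}$, and $|Z|=\{\lambda(\epsilon-\epsilon_0)\}^{-m}$. The result follows from (10) and Lemma 3.

**Part (b).** Use randomizer (b), with $\epsilon_0=\min(\epsilon,1)/2$. Fix $\omega\le1/h$, and note that $\sum_jt_j^2\le qA^2/h^2$.

If $\epsilon\ge1$, take $D=m$. Then $Z$ is conditionally unbiased, and (4) gives
$$
\mathbb E[|Z|^2\mid x]=\prod_j\{1+\operatorname{Var}(\xi_j\mid x)\}\le\exp(C\kappa/h^2).
$$

If $\epsilon<1$, put $s_j=e^{\mathrm i\omega x_j^\top\beta_j}-1$. Then $|s_j|\le t_j$ and $|\sum_js_j|\le|u|/h+C/h^2$. For $\zeta\in\mathbb C$, independence of the randomizers and the inequality $1+s\le e^s$ give
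$$
\mathbb E\Big[\Big|\prod_j\{1+\zeta(\xi_j-1)\}\Big|^2\,\Big|\,x\Big]\le\exp\Big\{2|\zeta|\Big|\sum_js_j\Big|+\frac{C|\zeta|^2}{\epsilon^2h^2}\Big\}.
$$
For $|\zeta|=\epsilon$, sub-Gaussianity of $u$ bounds the expectation of the right side by $e^{C/h^2}$. Parseval's identity on that circle yields
$$
\sum_k\epsilon^{2k}\,\mathbb E|\sigma_k(\xi_1-1,\dots,\xi_m-1)|^2\le e^{C/h^2}.
$$
Therefore $\mathbb E|Z|^2\le(D+1)\epsilon^{-2D}e^{C/h^2}$.

The same argument, applied to the noiseless product $\prod_j(1+\zeta s_j)$ with $|\zeta|=2$, gives $\|\sigma_k(s_1,\dots,s_m)\|_{L^2}\le2^{-k}e^{C/h^2}$. Each $\sigma_k$ is multilinear, and $\sum_k\sigma_k(s_1,\dots,s_m)=e^{\mathrm i\omega u}$. It follows that
$$
\|\mathbb E[Z\mid x]-e^{\mathrm i\omega u}\|_{L^2}\le2^{-D}e^{C/h^2}.
$$
Take $D=\lceil C'/h^2\rceil$, with $C'$ large enough that this is at most $e^{-1/h^2}$. By (4), we again have $\mathbb E|Z|^2\le\exp(C\kappa/h^2)$.

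In both cases $\epsilon_0^{-2}\le Ce^{C\kappa}$. Hence (10) gives
$$
b\le Ch^2,\qquad V\le Cm\log^2(1/h)\exp(C_1\kappa/h^2).
$$
Choose $h^2=\max\{2C_1\kappa/(\eta\log n),\ 1/n\}$. If $h\le1/2$, then $V\le Cmn^{\eta/2}\log^2n$, and Lemma 3 proves the claim. If $h>1/2$, then $\kappa/\log n\ge c\eta$, and any estimator in the ball of radius $A$ satisfies the claim. ∎

## Appendix C. Proof of Theorem 3

**(i)** Note that $\lambda^{2m}=n^{-m/m_*}$. Suppose first that $m\le m_*$. Then $m\lesssim\log n$ and $nm\delta\lesssim1\le n\lambda^{2m}$, so Theorem 1 with $r=m$ gives the lower bound.

For the upper bound, use Theorem 2(a) with $\epsilon_0=\min(\epsilon,1)/m$. Since $\kappa$ is Lipschitz on $[\epsilon/2,\epsilon]$, we have $\{\lambda(\epsilon-\epsilon_0)\}^m\gtrsim\lambda^m$.

In the second range, take $r=\lceil m_*+1+(2/\kappa)\log\log n\rceil\le m$. Then $r\asymp\log n$, $n\lambda^{2(r-1)}\le(\log n)^{-2}$ and $r^3n\delta\lesssim1$. Theorem 1 gives $\mathcal R\gtrsim1/\log n$. Theorem 2(b), with $\eta/2$ in place of $\eta$, gives the matching upper bound.

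**(ii)** Take $r=\lceil3m_*\rceil+1\le m$. Then $\lambda^{2(r-1)}\le n^{-3}$ and $r^3\le9m(1+m_*)^2\le9n$. Theorem 1 gives $\mathcal R\gtrsim1/(1+m_*)$.

Conversely, $\sqrt{m/n^{1-\eta}}\le1/(1+m_*)$. Theorem 2(b) and the trivial bound $\mathcal R\le A$ therefore give $\mathcal R\lesssim1/(1+m_*)$. Now apply (4).

**(iii)** By (4), $\kappa\gtrsim e^{-2\epsilon/3}$ for all $\epsilon>0$. For $C_*$ large enough, the first condition thus implies $\kappa\ge6\log n/m$, so $\lambda^{2(m-1)}\le n^{-3}$. Since $m^3n\delta\le1$, Theorem 1 with $r=m$ gives $\mathcal R\gtrsim1/m$.

Under the second condition, $\epsilon>1$ and $m\,\kappa(\epsilon-1/2)\lesssim1$. Apply Theorem 2(a) with $\epsilon_0=1/2$. ∎

## Appendix D. Proof of Theorem 4

Use the design of Appendix A.3 with $r=\lceil C_2\log n\rceil\le m-1$, where $C_2$ is chosen below. Put
$$
F_0(t)=\Phi\{t+\Phi^{-1}(\tau)\},\qquad\Gamma(t)=e^{-t^2}\cos(\omega t),\qquad\Delta=c/r .
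$$
Under $P_0$, let $y-u$ have distribution function $F_0$, independently of $x$. Under $P_1$, let its conditional distribution function be $F_0-\theta_d\Gamma$, where
$$
\theta_d=\{F_0(d\Delta)-\tau\}/\Gamma(\Delta).
$$
For small $c$ we have $|\theta_d|\le\Delta$. Also $|\Gamma'|\le C\sqrt r\,F_0'$ and $|\Gamma''|\le Cr$. Hence $P_1$ is a valid distribution in $\mathcal P$, with conditional quantile $u+d\Delta$. This proves properties 1 and 2.

For property 3, replace $P_0$ by $P_1$ one row at a time. Fix all other rows and the inactive features of the row being replaced. The probability of an event $\mathcal A$ determined by $(\Pi,y,X_1)$ changes by at most
$$
\Delta\int_{\mathbb R}\big|\mathbb E_z[\Gamma'(y-u)\mathbf 1_{\mathcal A}]\big|\,dy. \tag{11}
$$
Here $\mathbb E_z$ holds the row's response $y$ fixed, and averages over independent uniform $z_1,\dots,z_r$ and the seeds.

Under $\mathbb E_z$, the $z_j$ are conditionally independent given $\Pi$, as in Appendix A.2. Put $b_j=\mathbb E_z[e^{\mathrm i\pi z_j}\mid\Pi]$. For $|s|\le(1-\lambda)\sqrt r/2$, Lemma 2 and (5) give
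$$
\big|\mathbb E_z[e^{-\mathrm i(\omega+s)u}\mathbf 1_{\mathcal A}]\big|\le\mathbb E_z\prod_j\min\Big\{1,\ |b_j|+\frac{|s|}{\sqrt r}\Big\}\le\Big(\frac{1+\lambda}2\Big)^r+\pi r\delta .
$$
For all other $s$, the left side is at most one. Moreover,
$$
\Gamma'(t)=\operatorname{Re}\,\mathbb E_s\big[\mathrm i(\omega+s)e^{\mathrm i(\omega+s)t}\big],\qquad s\sim N(0,2).
$$
The Gaussian tail bound now shows that the integrand in (11) is at most $C\sqrt r\,(e^{-c'r}+r\delta)$ for every $y$, where $c'=c'(\epsilon)\in(0,1]$.

Use this bound for $|y|\le2\sqrt r$. The remaining range contributes at most $\int_{|t|>\sqrt r}|\Gamma'|\le C\sqrt r\,e^{-r}$ to the integral. Thus (11) is at most $C(e^{-c'r}+r\delta)$. Summing over the $n$ rows and taking $C_2=2/c'$ proves property 3. ∎
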